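# Trading Monotonicity One Mind Change at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inference of indexed families from positive data by learners that may break a monotonicity demand a bounded number of times. The *trade-off curve* of a family gives, for every $v$, the least number of mind changes needed when at most $v$ of them violate the demand. We determine all possible curves for the three notions of monotonicity and their duals, under exact, class preserving and class comprising learning.

Two quantitative laws govern the exact and class preserving cases. If one learner needs at most $a$ mind changes that are not generalizations, and another needs at most $b$ that are not specializations, then $a+b$ mind changes suffice altogether. The second assumption alone gives the bound $b(b+3)/2$. These are the only non-trivial relations between the three quantities. Consequently, if the fastest learner makes $\ell\ge2$ mind changes, then generalizing as often as possible may cost $2\ell-1$ mind changes, and specializing as often as possible may cost $(\ell-1)(\ell+2)/2$. Neither ever costs more.

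## 1. Introduction

In Gold's [7] model of inductive inference, a machine reads the strings of an unknown language one after another and revises its guess until it arrives at a correct one. Following Angluin [1], we take the possible targets from an indexed family of uniformly recursive languages. The number of revisions, or *mind changes*, measures the efficiency of the machine (cf. Barzdin and Freivalds [2]).

One would also like each revision to be an improvement. Jantke [10] and Wiehagen [17] formalized this wish by three notions of monotonicity, the strongest of which asks that every guess include its predecessor. Kapur [11] introduced the dual notions, which describe learning by specialization. The effect of such demands on learning power has been mapped in detail (cf., e.g., [5, 9, 13, 16]).

Their effect on efficiency was studied by Kinber [12] for recursively enumerable languages and by Lange and Zeugmann [15] for indexed families. The latter paper is our starting point. It shows that replacing a demand by a weaker one can often save arbitrarily many mind changes, but that nothing can be saved in exact or class preserving strong-monotonic learning. The same holds for the dual strong demand, which in these settings permits no mind change to be of any use (cf. [16]).

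In all these results a demand is either obeyed throughout or given up. It is natural to ask what happens in between. Call a mind change that violates the demand an *exception*. How many mind changes does one exception buy? And if a family cannot be learned without exceptions, what does it cost to make as few of them as possible? Two kinds of errors have been counted separately in on-line prediction (cf. Helmbold, Littlestone and Long [8]), but we know of no earlier work on these questions.

We answer them by characterizing the possible trade-off curves in all eighteen settings of [15] (Theorem 3.1). The two settings in which no trade-off was visible turn out to have the most structure. For strong monotonicity, a learner with $v$ exceptions never needs more than $v$ additional mind changes (Theorem 3.2). For its dual, $v$ exceptions bound the total number of mind changes by $v(v+3)/2$ (Theorem 3.3), and a single further exception can reduce this number to $v+1$. Together the two laws give all relations between mind changes and the two kinds of exceptions (Theorem 3.5). As a by-product, the case $v=0$ settles the questions on weak-monotonic and dual weak-monotonic speed-up left open in [15].

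## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. We fix an acceptable programming system $(\varphi_e)_{e\in\mathbb N}$ with complexity measure $(\Phi_e)_{e\in\mathbb N}$, and an effective list $s_0,s_1,\dots$ of all strings over a finite alphabet. An ***indexed family*** is a sequence of non-empty languages with uniformly decidable membership. A ***text*** for $L$ is an infinite sequence $t$ with range $L$. We write $t_x$ for its initial segment of length $x+1$, and $\sigma^+$ for the range of a finite sequence $\sigma$.

An ***inductive inference machine*** (IIM) $M$ reads a text and from time to time outputs an index in a *hypothesis space*, which is again an indexed family. By $M(\sigma)$ we denote the last index output on $\sigma$, if any, and by $M[\sigma]$ the language it describes.

DEFINITION 2.1. (GOLD [7]) *An IIM **learns** an indexed family $\mathcal L$ if on every text for every $L\in\mathcal L$ its outputs converge to an index for $L$. It is **exact** if its hypothesis space is $\mathcal L$, **class preserving** if the space has the same range as $\mathcal L$, and **class comprising** in general.*

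As in [15], these three cases are indicated by the prefixes $\lambda=E,\varepsilon,C$, where $\varepsilon$ is the empty string. A ***mind change*** is a position $x$ at which $M(t_x)$ and $M(t_{x+1})$ are defined and different. The families learnable with at most $n$ mind changes form $\lambda LIM_n$.

DEFINITION 2.2. *Consider a mind change on a text $t$ for $L$, and let $A=M[t_x]$, $B=M[t_{x+1}]$ and $S=t_{x+1}^+$. The six demands of* [10, 11, 17] *are:*

| demand | condition | dual demand | condition |
|---|---|---|---|
| $SMON$ | $A\subseteq B$ | $SMON^d$ | $B\subseteq A$ |
| $MON$ | $A\cap L\subseteq B$ | $MON^d$ | $B\setminus L\subseteq A$ |
| $WMON$ | $S\subseteq A\Rightarrow A\subseteq B$ | $WMON^d$ | $S\subseteq A\Rightarrow B\subseteq A$ |

*The mind change is an **$X$-exception** if the condition for $X$ fails. An **$(n,v)$-learner** for $X$ learns the given family with at most $n$ mind changes and at most $v$ $X$-exceptions on every text for every member. The families having such a learner of kind $\lambda$ form $\lambda X_{n,v}$. We write $n=*$ if no bound on the mind changes is imposed.*

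Thus $\lambda X_{n,0}$ is the type $\lambda X_n$ of [15], while $\lambda X_{n,n}=\lambda LIM_n$.

DEFINITION 2.3. *The **$\lambda X$-curve** of $\mathcal L$ is the function*
$$c(v)=\min\{n\in\mathbb N\mid \mathcal L\in\lambda X_{n,v}\},\qquad\text{where }\min\emptyset=\infty .$$

Every curve is non-increasing, and its minimum is the least $\ell$ with $\mathcal L\in\lambda LIM_\ell$. The following observation will be used throughout.

LEMMA 2.1. *Let $X\ne WMON^d$ and $x<y$. If the condition for $X$ fails for $A=M[t_x]$, $B=M[t_y]$ and $S=t_y^+$, then $M$ makes an $X$-exception between $t_x$ and $t_y$.*

PROOF. For a fixed target, the conditions in the first two rows are transitive. For $WMON$, suppose that $S\subseteq A$ and that no exception occurs. By induction, all guesses up to $B$ include $A$. □

In particular, passing to a subsequence of the guesses does not increase the number of $SMON$-exceptions or of $SMON^d$-exceptions.

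## 3. Results

THEOREM 3.1. *Let $c\colon\mathbb N\to\mathbb N\cup\{\infty\}$ be non-increasing with finite minimum $\ell$, and let $\ell^-=\max\{\ell-1,0\}$. Then $c$ is the $\lambda X$-curve of some indexed family if and only if it satisfies the corresponding entry below.*

| $X$ | $\lambda\in\{E,\varepsilon\}$ | $\lambda=C$ |
|---|---|---|
| $SMON$ | $c(\ell)=\ell$, and $c(v)\le \ell+v$ whenever $c(v)<\infty$ | $c(\ell)=\ell$ |
| $SMON^d$ | $c(\ell)=\ell$, and $c(v)\le v(v+3)/2$ whenever $c(v)<\infty$ | $c(\ell)=\ell$ |
| $MON$, $MON^d$ | $c(\ell^-)=\ell$ | $c(\ell^-)=\ell$ |
| $WMON$ | $c(\ell^-)=\ell$ | $c(\ell)=\ell$ |
| $WMON^d$ | $c(\ell^-)=\ell$ | $c(0)=\ell$ |

The condition $c(\ell)=\ell$ is always necessary, since every exception is a mind change. The rest of the proof occupies this section. We first describe how the witnessing families are built, and then treat the demands in turn.

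### 3.1. Designs

As in [15], our languages look alike until some computation halts. The following framework separates this recursion-theoretic idea from the combinatorics.

A ***design*** consists of a finite set $P$ of *points*, one of which is the *root*, and a finite acyclic directed graph of *states* with an initial state. Each state $s$ carries a set $R_s\subseteq P$ of *released* points and a non-empty collection $\mathcal W_s$ of subsets of $P$, the *names* that are *born* so far. Every $R_s$ and every name contains the root. Along an edge, $R_s$ and $\mathcal W_s$ can only grow.

Let $\mathcal D=(\Delta_i)_{i\in\mathbb N}$ be a recursive list of designs, possibly with repetitions. Each pair $(i,e)$ determines a *walk* through $\Delta_i$ from the initial state. Its $m$-th move leads to the state $\varphi_e(m)$ and takes place at time $\Phi_e(1)+\dots+\Phi_e(m)$. If $\varphi_e(m)$ is undefined or is not a successor of the current state, the walk has ended. Let $R$ and $\mathcal W$ belong to its final state. We identify a point $p$ first released at time $\tau$ with a string coding $(i,e,p,\tau)$. The languages $W\cap R$ with $W\in\mathcal W$ form the ***block*** $(i,e)$.

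By simulating the walk up to time $\tau$, one can decide whether a string is a released point. Let the index $(i,e,W,\tau)$ denote $W\cap R$ if $W$ is born by time $\tau$, and $W_0\cap R$ otherwise, where $W_0$ is a fixed name of the initial state. This yields an indexed family $\mathcal L(\mathcal D)$ consisting of all blocks. Admitting every $W\subseteq P$ that contains the root yields a class comprising hypothesis space.

"Guessing $W$" means outputting a fixed index for $W\cap R$. An exact learner can do so if $W$ is eventually born. We say that a design *has* a learner of some type if an IIM of that type, obtained effectively from the parameters of the design, learns all its blocks. The first datum reveals the block, so learners for the designs in $\mathcal D$ combine into a learner for $\mathcal L(\mathcal D)$.

An ***opponent*** of a design is an IIM $M$ that learns $\mathcal L(\mathcal D)$ for some list $\mathcal D$ containing the design. If $M$ is class preserving, then every guess containing the root of a block is a member of that block.

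Opponents are examined by *tests*. In state $s$, a test takes a set $D=W\cap R_s$ with $W\in\mathcal W_s$, and a sequence $\sigma$ with $\sigma^+\subseteq D$. It extends $\sigma$ by listing $D$ over and over, until the resulting sequence $\sigma'$ satisfies $\sigma'^+=D$ and $M[\sigma']\cap R_s=D$.

LEMMA 3.1. *Let an effective strategy perform a bounded number of moves and of tests against an opponent. Then there is a block in which all its tests terminate and whose walk consists of exactly its moves.*

PROOF. By the recursion theorem, choose $e$ such that $\varphi_e(m)$ simulates the strategy in block $(i,e)$ and returns its $m$-th move. The strings needed for this are computed from $i$, $e$ and $\Phi_e(1),\dots,\Phi_e(m-1)$. By induction, these values are defined once the strategy has made $m-1$ moves. If a test did not terminate, the current state would be final. Then $D$ would belong to the family, and the opponent would fail on a text for $D$. □

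Most of our designs are ***tree designs***. Let $T\subseteq\{0,1,2\}^*$ be a finite tree in which every inner node $u$ is either a *fork*, with children $u0$ and $u1$, or a *step*, with the single child $u2$. We write $\preceq$ for the prefix order and $|u|_i$ for the number of letters $i$ in $u$. The points are the nodes of $T$, with root $\varepsilon$, and two further points $p_u,q_u$ for each fork $u$. The *layer* of an inner node $u$ consists of its children and, if $u$ is a fork, of $p_u$ and $q_u$. Put
$$D(u)=\{w\mid w\preceq u\}\cup\{p_w\mid w0\preceq u\}.$$

Order the nodes depth first, so that each node precedes its descendants and the subtree of $u1$ precedes $u0$. The states form a path. Initially only the root is released, and then the layers are released one by one in this order. Unless stated otherwise, all names are born initially. They always include $D(u)$ for every non-fork $u$.

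In a given block, call a released node $z$ a *frontier node* if it is a leaf or its layer is never released. We shall use the following fact.

> $(*)$ If $z$ is a frontier node, and $W$ consists of $D(z)$ and points from layers of nodes $\succeq z$, then $W\cap R=D(z)$.

LEMMA 3.2. *For every opponent $M$ of a tree design there are a block with all points released and sequences $\sigma_u$, $u\in T$, with the following properties. We have $\sigma_u^+=D(u)$, and $\sigma_u$ extends $\sigma_w$ whenever $w\preceq u$. The guess $G_u=M[\sigma_u]$ contains the root and agrees with $D(u)$ on the layers of all nodes before $u$ in the depth-first order. If $u$ is a step, it also does so on the layer of $u$.*

PROOF. Visit the nodes in order. At $u$, test $D(u)$, starting from the sequence obtained at the parent of $u$. Release the layer of a step before its test, and the layer of a fork after its test. The test at a fork $u$ is admissible, because at that moment $D(u)=D(w)\cap R_s$ for every leaf $w\succ u$. Now apply Lemma 3.1. □

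### 3.2. Strong-Monotonic Inference

Our first law combines two different learners, neither of which need have a mind change bound. The idea is to charge the generalizations of the first learner to the second one, which is run on a privately constructed text. The search for that text is modelled on the search for locking sequences (cf. Blum and Blum [3], Fulk [6]).

THEOREM 3.2. *For $\lambda\in\{E,\varepsilon\}$ and all $a,b\in\mathbb N$,*
$$\lambda SMON_{*,a}\cap CSMON^d_{*,b}\subseteq\lambda SMON_{a+b,\,a}.$$

PROOF. Let $N$ and $M$ witness membership in the first and the second type, respectively. The following machine uses the hypothesis space of $N$. It maintains a sequence $\sigma$, initially empty. Let $A$ denote its current guess.

**IIM $\hat N$:** "On input $t_x$, do nothing unless $B=N[t_x]$ is defined and includes $t_x^+$. If there is no guess yet, adopt $N(t_x)$. Otherwise execute (A).

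(A) If $A\setminus B$ contains one of $s_0,\dots,s_x$, adopt $N(t_x)$. Otherwise execute (B).

(B) Search for sequences $\sigma',\sigma''$ over $t_x^+$, of length at most $x$, such that $\sigma'$ extends $\sigma$, $\sigma''$ extends $\sigma'$, and $M[\sigma'']\setminus M[\sigma']$ contains one of $s_0,\dots,s_x$. If they exist, set $\sigma=\sigma''$ and adopt $N(t_x)$."

Let $t$ be a text for a member $L$. At all times $\sigma^+\subseteq A\cap L$, since a guess is adopted only when it includes all data.

The guesses of $\hat N$ form a subsequence of those of $N$. Hence $\hat N$ makes at most $a$ $SMON$-exceptions, and (A) succeeds at most $a$ times. Every success of (B) adds an $SMON^d$-exception of $M$ on $\sigma$, which is an initial segment of a text for $L$. Hence (B) succeeds at most $b$ times. Thus there are at most $a+b$ mind changes.

Consider $A$ and $\sigma$ after the last adoption. Eventually $B=L$, so $A\subseteq L$, or else (A) would succeed again. Suppose $A\ne L$. Since $N$ is class preserving, $A$ is a member of the family. So $\sigma$ has an extension $\sigma'$ within $A$ such that $M[\sigma']=A$, and $\sigma'$ has an extension $\sigma''$ within $L$ such that $M[\sigma'']=L$. For large $x$, these make (B) succeed again, a contradiction. □

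Since $\lambda LIM_\ell\subseteq CSMON^d_{*,\ell}$, every finite value of a $\lambda SMON$-curve satisfies $c(v)\le\ell+v$. The case $v=0$ yields Theorem 3.1 of [15]. The next lemma shows that there is no further restriction.

LEMMA 3.3. *For $0\le a\le k\le h$ there is a design $\Delta^1(a,k,h)$ with the following properties regarding $SMON$.*

(1) *It has an exact $(h,k)$-learner and an exact $(h+a,a)$-learner.*

(2) *On some text, every class preserving opponent makes at least $h$ mind changes and at least $a$ exceptions. Moreover, it makes at least $h+a$ mind changes or at least $k$ exceptions.*

PROOF. Grow a binary tree in which $u$ is a fork iff $|u|_0<a$ and $|u|_1<k$. Below each of its leaves $z$, attach a path of $h-|z|_1$ edges labelled $2$. The names are the sets $D(u)$ for the non-forks $u$.

(1) Let $u$ be the longest node in the data, or $\varepsilon$ if there is none. For $i\in\{0,1\}$, the IIM $M_i$ guesses $D(w)$, where $w$ is the first non-fork among $u,ui,uii,\dots$. Every target equals $D(z)$ for a non-fork or a frontier node $z$. By $(*)$, both machines are correct.

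A mind change of $M_i$ requires that $u$ gain a letter other than $i$. An exception requires that it gain the letter $1-i$. Every node satisfies $|u|_1\le k$, $|u|_0\le a$ and $|u|_1+|u|_2\le h$. So $M_0$ and $M_1$ have the stated bounds.

(2) Apply Lemma 3.2 and choose a branch as follows. At a fork $u$, the guess $G_u$ is a name containing $u$, and so it contains exactly one child of $u$. Go to the other child. This causes an exception. At a step $u$ we have $u2\in G_{u2}\setminus G_u$, which causes a mind change. Let $z$ be the first non-fork on the branch. Then there are at least $|z|$ exceptions and at least $h+|z|_0$ mind changes. Finally, $|z|_0=a$ or $|z|_1=k$. □

PROOF OF THEOREM 3.1 FOR $ESMON$ AND $SMON$. Necessity has been shown. Let $c$ satisfy the conditions, and let $v_0$ be least with $c(v_0)<\infty$. Then $v_0\le\ell$. Take the design $\Delta^1(v_0,v_0,\ell)$, and add $\Delta^1(c(v)-\ell,v+1,\ell)$ for each $v$ with $\ell<c(v)<\infty$. These parameters are admissible, because
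$$c(v)-\ell\le c(v_0)-\ell\le v_0\le v<\ell .$$

The first design forces $v_0$ exceptions and $\ell$ mind changes, and it has an $(\ell,v_0)$-learner. The design added for $v$ forces $c(v)$ mind changes when only $v$ exceptions are allowed. With $y$ exceptions, it can be learned with $c(v)\le c(y)$ mind changes if $v_0\le y\le v$, and with $\ell$ mind changes if $y>v$. Hence the resulting family has the curve $c$ for both values of $\lambda$. □

### 3.3. Dual Strong-Monotonic Learning

A finite chain of finite languages can be learned by generalization alone, however long the chain is. So the number of $SMON$-exceptions does not bound the number of mind changes. The dual demand behaves differently. The following theorem extends the equality $SMON^d=LIM_0$ (cf. [16]).

THEOREM 3.3. *For $\lambda\in\{E,\varepsilon\}$ and all $b\in\mathbb N$, we have $\lambda SMON^d_{*,b}=\lambda SMON^d_{b(b+3)/2,\,b}$.*

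PROOF. Let $N$ make at most $b$ exceptions. Let $\hat N$ adopt $N(t_x)$ whenever $N[t_x]$ includes $t_x^+$ and differs from the current guess, if there is one, on one of $s_0,\dots,s_x$. Then $\hat N$ learns the family with at most $b$ exceptions. Each of its other mind changes leads to a proper subset.

Suppose that, after $i$ exceptions, $\hat N$ successively guesses $A_0\supsetneq\dots\supsetneq A_d$. These are members of the family, and the data read so far lie in $A_d$. So we can extend the input within $A_{d-1}$ until $\hat N$ guesses $A_{d-1}$, then within $A_{d-2}$, and so on up to $A_0$. This produces $d$ further exceptions on a text for $A_0$, whence $d\le b-i$. The number of mind changes is therefore at most
$$b+\sum_{i=0}^b(b-i)=\frac{b(b+3)}2. \qquad\square$$

To see that this bound is attained, and that one more exception can remove the quadratic cost, we need a more elaborate tree.

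LEMMA 3.4. *Let $b\le n\le b(b+3)/2$, $0\le j\le b$ and $k\ge1$. There is a design $\Delta^2(b,n,j,k)$ with the following properties.*

(1) *It has an exact learner with at most $n$ mind changes, at most $b$ $SMON^d$-exceptions and at most $n-j$ $SMON$-exceptions.*

(2) *It has an exact learner with at most $b+k$ mind changes.*

(3) *On some text, every class preserving opponent makes at least $b$ $SMON^d$-exceptions. Moreover, it makes at least $n$ mind changes or at least $b+k$ $SMON^d$-exceptions.*

(4) *If $k>n$, every class preserving opponent makes at least $n$ mind changes on some text, and at least $n-j$ $SMON$-exceptions on some text.*

PROOF. Write $n-b=d_1+\dots+d_b$ with $0\le d_i\le i$. Every branch of the tree runs through rounds numbered $b,b-1,\dots,1$ and then ends in a leaf. Round $i$ consists of $d_i$ *ordinary* forks followed by one *gate*. The gate is a step if $i\le j$, and a fork otherwise. There is one modification: once a branch has taken the child $1$ at $k$ ordinary forks, its remaining ordinary forks are left out. The names are the sets
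$$U(u)=\begin{cases}U(u0)\cup U(u1),&\text{if $u$ is an ordinary fork,}\\ D(u)\cup\{q_u\},&\text{if $u$ is a gate and a fork,}\\ D(u),&\text{if $u$ is a step or a leaf.}\end{cases}$$

For a data set $S$, let $u(S)$ be the longest common prefix of the $\preceq$-maximal nodes in $S$, or $\varepsilon$ if $S$ contains no node.

**IIM $M$:** "Guess $U(u(S))$."

**IIM $M'$:** "If the nodes in $S$ form a chain, guess $U(w)$, where $w$ is the first node among $u(S),u(S)0,u(S)00,\dots$ that is not an ordinary fork. Otherwise guess $U(u(S))$."

*Claim 1. Both machines learn every block.*

Let the target be $U(w)\cap R$, and let $z$ be the longest released prefix of $w$. If $z$ is a frontier node, then by $(*)$ the target and both final guesses equal $D(z)$. Otherwise $z=w$ and the layer of $w$ is released. If $w$ is a gate, the nodes of the target are the prefixes of $w$. If $w$ is ordinary, they include $w0$ and $w1$, and all of them are comparable with $w$. In either case both machines converge to $U(w)$.

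*Claim 2. $M$ satisfies* (1) *and $M'$ satisfies* (2).

In a first phase the nodes in $S$ form a chain, and $u(S)$ descends to some node $u$. Let $g$ be the number of gates strictly above $u$.

A second phase begins if a node incomparable with $u$ appears. Then the target is $U(w)\cap R$ for some $w\prec u$, and the nodes from $w$ to the parent of $u$ are ordinary forks of round $b-g$. From then on $w\preceq u(S)\prec u$, and $u(S)$ can only become shorter. So each machine makes at most $d_{b-g}\le b-g$ mind changes in this phase. Those of $M$ are generalizations.

In the first phase $M$ makes at most $|u|\le n-b+g$ mind changes. It makes an $SMON^d$-exception only when $u(S)$ passes a gate, hence at most $g$ times. It makes an $SMON$-exception only when $u(S)$ passes a fork, hence at most $n-j$ times. The machine $M'$ changes its mind only when $u(S)$ passes a gate or takes the child $1$ of an ordinary fork, hence at most $g+k$ times. Adding the two phases proves the claim.

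*Claim 3. Assertions* (3) *and* (4) *hold.*

Apply Lemma 3.2. Each $G_u$ is a name $U(w)$ containing $u$. We have $w\succeq u$, for otherwise $w$ would be an ordinary fork above $u$, and $G_u$ would contain both of its children.

Choose a branch as follows. At a gate $u$, some child is missing from $G_u$. For a step this holds by Lemma 3.2, and for a fork by the preceding remark. Go to that child, which causes an $SMON^d$-exception. At an ordinary fork $u$, go to $u0$ if $u1\in G_u$, which causes a mind change. Otherwise go to $u1$, which causes an $SMON^d$-exception. If the last case occurs $k$ times, there are $b+k$ exceptions. If it does not, the branch has length $n$, and there are $n$ mind changes. This proves (3) and the first part of (4).

For $k>n$, every branch contains $n-j$ forks. At each fork $u$, the name $G_u$ contains one of the points $u0,u1,q_u$. Go to a child $u'$ such that $D(u')$ lacks this point. This causes an $SMON$-exception at every fork. □

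PROOF OF THEOREM 3.1 FOR $ESMON^d$ AND $SMON^d$. Necessity is Theorem 3.3. Let $c$ satisfy the conditions, and let $b$ be least with $c(b)<\infty$. Every finite value $n$ of $c$ satisfies $b\le\ell\le n\le c(b)\le b(b+3)/2$.

Take $\Delta^2(b,\ell,b,\ell+1)$. It forces $b$ exceptions and $\ell$ mind changes, and it has an $(\ell,b)$-learner. For each $v$ with $\ell<c(v)<\infty$, add $\Delta^2(b,c(v),b,v+1-b)$. This design forces $c(v)$ mind changes when only $v$ exceptions are allowed. It has a $(c(v),b)$-learner and a $(v+1,v+1)$-learner, and $v+1\le\ell$. Hence the resulting family has the curve $c$. □

We can now read off the cost of being as monotonic as possible.

COROLLARY 3.4. *Let $\lambda\in\{E,\varepsilon\}$, $\ell\ge2$ and $\mathcal L\in\lambda LIM_\ell$. The least possible number of $SMON$-exceptions can be achieved with $2\ell-1$ mind changes. The least possible number of $SMON^d$-exceptions can be achieved with $(\ell-1)(\ell+2)/2$ mind changes. Both bounds are optimal.*

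PROOF. If the least number is $\ell$, then $\ell$ mind changes suffice. Otherwise it is at most $\ell-1$, and Theorems 3.2 and 3.3 apply. For optimality, realize the curve that is infinite below $\ell-1$, takes the stated value at $\ell-1$, and equals $\ell$ afterwards. □

The same design shows that the two laws are the only ones relating the three measures.

THEOREM 3.5. *Let $\lambda\in\{E,\varepsilon\}$ and $a,b,\ell\in\mathbb N$. There is an indexed family $\mathcal L$ for which $a$, $b$ and $\ell$ are the least numbers with $\mathcal L\in\lambda SMON_{*,a}$, $\mathcal L\in\lambda SMON^d_{*,b}$ and $\mathcal L\in\lambda LIM_\ell$, respectively, if and only if*
$$\max\{a,b\}\le\ell\le\min\Bigl\{a+b,\ \frac{b(b+3)}2\Bigr\}.$$

PROOF. The left inequality holds because exceptions are mind changes. The right one follows from Theorems 3.2 and 3.3. Conversely, by Lemma 3.4, the family built from $\Delta^2(b,\ell,\ell-a,\ell+1)$ has the three prescribed values. □

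### 3.4. Monotonic and Dual Monotonic Inference

We turn to the settings in which a single exception can buy any number of mind changes. The construction of this subsection also covers the class comprising versions of the two strong demands. First we explain the entries $c(\ell^-)=\ell$, extending Theorem 3.7 of [15].

LEMMA 3.5. *Let $M$ learn a family with at most $n\ge1$ mind changes. Then an $n$-th mind change is neither a $MON$-exception nor a $MON^d$-exception. If $M$ is class preserving, it is neither a $WMON$-exception nor a $WMON^d$-exception.*

PROOF. Let the change lead from $A$ to $B$. As $B$ cannot be withdrawn, it equals every member of the family that includes the data $S$. Hence $B$ is the target. If $A$ is a member and $S\subseteq A$, then also $B=A$. □

Let $T(n,k)$ be the binary tree in which $u$ is a fork iff $|u|<n$ and $|u|_1<k$.

LEMMA 3.6. *For $n,k\ge1$ there are designs $\Delta^3(n,k)$ and $\Delta^3_+(n,k)$ with the following properties.*

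(1) *Both have exact $(n,0)$-learners for $MON$, $MON^d$, $WMON$ and $WMON^d$. Moreover, $\Delta^3(n,k)$ has class comprising $(n,0)$-learners for $SMON$ and for $SMON^d$.*

(2) *They have exact learners with at most $k$ and $k+1$ mind changes, respectively.*

(3) *Let an opponent always make fewer than $n$ mind changes. Then $k<n$. For $\Delta^3(n,k)$, on some text it makes at least $k$ $SMON$-exceptions, $k$ $SMON^d$-exceptions and $k-1$ $MON^d$-exceptions. For $\Delta^3_+(n,k)$, on some text it makes at least $k$ $MON$-exceptions.*

PROOF. Both are tree designs on $T(n,k)$ with the names
$$A(u)=D(u)\cup\{q_w\mid w\succeq u\text{ is a fork}\}.$$
In $\Delta^3_+$ there is, for each leaf $z$ with $|z|<n$, the further name $D_+(z)=D(z)\cup\{p_w\mid w\prec z\}$. These further names are born in the last state.

For (1) and (2), let $f(u)$ be one of the four sets
$$D(u),\qquad \bigcup_{w\succeq u}A(w),\qquad A(u),\qquad D(z)\ \text{ for the leaf } z\in u0^*.$$

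**IIM $M_f$:** "Let $u$ be the longest node in the data $S$, or $\varepsilon$ if there is none. If $q_u\in S$, guess $A(u)$. If $u$ is a leaf and $S\not\subseteq D(u)$, guess $D_+(u)$. Otherwise guess $f(u)$."

In each of the first two cases only one member of the block includes $S$, so the guess is correct and final. One of these cases eventually occurs unless the target is $D(z)$ for a frontier node $z$, and then $f(z)$ is correct by $(*)$. Both cases imply $|u|<n$. Thus $M_f$ makes at most $n$ mind changes.

On $\Delta^3$, the first choice of $f$ only generalizes and the second only specializes. For the third choice, consider a change from $A(u)$ to $A(u')$. The set $A(u)\setminus A(u')$ is disjoint from the target, the set $A(u')\setminus A(u)$ is included in the target, and the datum $u'$ lies outside $A(u)$. So the change obeys the four demands in (1). The same is true of a change to $D_+(u)$.

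With the fourth choice, $f(u)$ changes only when $u$ gains a letter $1$. Since $q_u$ exists only if $|u|_1<k$, we obtain (2).

For (3), apply Lemma 3.2. Call a fork $u$ *bold* if $G_u$ agrees with $D(u0)$ on the layer of $u$ and on the layers of all nodes $\succeq u1$. Follow the branch that goes to $u1$ at bold forks and to $u0$ at all others.

If $u$ is not bold, then $G_u\neq G_{u0}$, because $G_{u0}$ does agree with $D(u0)$ on those layers. If $u$ is bold, then
$$p_u\in G_u\setminus G_{u1}\quad\text{and}\quad u1\in G_{u1}\setminus G_u .$$
So every edge causes a mind change. Hence the branch ends in a leaf $z$ with $|z|<n$, and it contains $k$ bold forks. In particular $k<n$.

Each bold fork yields an $SMON$-exception and an $SMON^d$-exception. It also yields a $MON$-exception if $\sigma_z$ is continued to a text for $D_+(z)$. Finally, let $u\prec w$ be successive bold forks on the branch. Then $w0\in G_w\setminus G_u$ and $w0\notin D(z)$. This gives $k-1$ $MON^d$-exceptions on a text for $D(z)$. □

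Consequently, $\Delta^3(\ell,\ell)$ realizes the constant curve $\ell$ in every setting not treated in Subsections 3.2 and 3.3. For $\ell=0$ we take the tree with a single node. The other curves are assembled as follows.

LEMMA 3.7. *Let $\lambda X$ be one of these settings, and let $\delta\in\{0,1\}$. Suppose that for all $n\ge1$ and $v\ge0$ one can effectively find a design that has an $(n,0)$-learner and a $(v+1+\delta,\,v+1)$-learner of kind $\lambda$, while none of its opponents of kind $\lambda$ is an $(n-1,v)$-learner. Then every non-increasing $c$ with minimum $\ell$ and $c(\max\{\ell-\delta,0\})=\ell$ is a $\lambda X$-curve.*

PROOF. To the design for the constant $\ell$, add the designs for all $(n,v)\in\mathbb N^2$ with $\ell<n\le c(v)$. Here $v+1+\delta\le\ell$, so the list is recursive. The resulting curve is at least $c$. Now let $c(y)<\infty$. For a design with $v\ge y$, use the first learner, noting that $n\le c(v)\le c(y)$. For a design with $v<y$, use the second. Together they form a $(c(y),y)$-learner. □

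PROOF OF THEOREM 3.1 FOR $CSMON$, $CSMON^d$, $\lambda MON$ AND $\lambda MON^d$. For the first two settings, apply Lemma 3.7 with $\delta=0$ and $\Delta^3(n,v+1)$. For the others, necessity follows from Lemma 3.5. For sufficiency take $\delta=1$, using $\Delta^3_+(n,v+1)$ for $MON$ and $\Delta^3(n,v+2)$ for $MON^d$. By Lemma 3.5, the learners with $v+2$ mind changes make at most $v+1$ exceptions. □

### 3.5. Weak-Monotonic Learning

To force a weak-monotonic exception, we introduce a sublanguage only after the opponent has overgeneralized (cf. Kinber [12] and [15, Theorem 3.14]). The walk must therefore branch.

LEMMA 3.8. *For $n,k\ge1$ there are designs $\Delta^4(n,k)$ and $\Delta^4_+(n,k)$ with the following properties.*

(1) *Both have exact $(n,0)$-learners for $WMON$ and $WMON^d$.*

(2) *$\Delta^4(n,k)$ has a class comprising learner with at most $k$ mind changes. $\Delta^4_+(n,k)$ has an exact learner with at most $k+1$ mind changes.*

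(3) *Let an opponent of either design always make fewer than $n$ mind changes. Then on some text it makes at least $k$ $WMON$-exceptions and, if it is class preserving, at least $k$ $WMON^d$-exceptions.*

PROOF. Each node $u$ of $T(n,k)$, including each leaf, now has a layer $\{p_u,q_u,r_u\}$. The only other point is the root. Let $F(\varepsilon)$ consist of the root, and put
$$F(u0)=F(u)\cup\{p_u,r_u\},\qquad F(u1)=F(u)\cup\{r_u\},\qquad A(u)=F(u)\cup\{q_u\}.$$

The walk starts in the state $(\varepsilon,\mathrm{closed})$. From $(u,\mathrm{closed})$ it may move to $(u,\mathrm{open})$, which releases the layer of $u$. If $u$ is a fork, it may then move to $(u0,\mathrm{closed})$ or, provided $|u|+1<n$, to $(u1,\mathrm{closed})$. On arrival at $u$, the name $A(u)$ is born. In $\Delta^4_+$, all names $A(w)$ with $w\in u0^*$ are born as well.

(1) Every target has the form $A(z)\cap R$, where $A(z)$ is born and $F(z)\subseteq R$. In particular, the parent of $z$, if any, lies on the walk. Call $u$ a *candidate* if $A(u)$ is born and $F(u)$ is included in the target.

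The prefixes of $z$ are candidates. Any other candidate has the form $w1$ with $w0\preceq z$. Since $A(w1)$ is born, $w1$ lies on the walk. Then $w0$ does not, and so $z=w0$. We call this situation a *detour*. It occurs only in $\Delta_+^4$, and it implies $|z|<n$. Thus the sets $F(u)$ of the candidates form a chain under inclusion, in which $w1$, if present, comes just before $z$.

On input $t_x$, let $u$ be the last candidate in this chain such that $A(u)$ is born by time $x$ and $F(u)\subseteq t_x^+$. This node is computable from $t_x$, and it converges to $z$. The first learner guesses $A(u)$. It makes at most $|z|$ mind changes without a detour and at most $|z|+1$ with one, hence at most $n$. At each of them the data contradict the previous guess, so there is no exception.

(2) The second learner guesses $A(u)$ if $q_u\in t_x^+$. Otherwise it guesses $A(u')$ for the leaf $u'\in u0^*$. In $\Delta^4_+$ this name is born, so the learner is exact there. If $q_z$ is released, the final guess is $A(z)$. If not, no layer at or below $z$ is released, and the final guess and the target both equal $F(z)$.

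Without a detour, the learner makes at most $|z|_1$ mind changes, and possibly one more if $z$ is a fork. This is at most $k$. With a detour, $q_z$ is not released, and there are at most $|w|_1+2\le k+1$ mind changes.

(3) Apply Lemma 3.1 to the following strategy. Each test continues the sequence obtained in the previous one.

"In state $(u,\mathrm{closed})$, test $F(u)$, obtaining a guess $G_u$. Move to $(u,\mathrm{open})$.

(A) If $u$ is a leaf, stop.

(B) If $u$ is a fork with $|u|=n-1$, choose one of $A(u)$ and $F(u0)$ that differs from $G_u$ on a released point. Test it, after moving to $(u0,\mathrm{closed})$ in the second case, and stop.

(C) Otherwise move to $(u1,\mathrm{closed})$ if $p_u,r_u\in G_u$, and to $(u0,\mathrm{closed})$ if not."

Any two successive tests return different languages. Stopping in (B) would therefore give $n$ mind changes. So the strategy stops at a leaf $z$ with $|z|<n$, and hence $|z|_1=k$. For each $u$ with $u1\preceq z$ we have $F(u1)\subseteq G_u$ and $p_u\in G_u\setminus G_{u1}$. By Lemma 2.1, this gives $k$ $WMON$-exceptions on a text for $A(z)$.

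The final block consists of the sets $A(u)$ with $u\preceq z$ and, in $\Delta^4_+$, of the sets $F(u0)$ with $u1\preceq z$. Each has a point that lies in no other member, namely $q_u$ or $p_u$. So no member of the whole family is a proper subset of one of them.

Let the opponent be class preserving, and let $u1\preceq z$. Then $G_u$ is a member of the block. The first subsequent change to a different language leads to a non-subset of $G_u$, and it occurs while the data lie in $F(u1)\subseteq G_u$. Thus it is a $WMON^d$-exception. □

PROOF OF THEOREM 3.1 FOR $\lambda WMON$, $EWMON^d$ AND $WMON^d$. For $CWMON$, apply Lemma 3.7 with $\delta=0$ and $\Delta^4(n,v+1)$. In the other cases apply it with $\delta=1$ and $\Delta^4_+(n,v+1)$. Lemma 3.5 gives necessity, and it bounds the exceptions of the fast learner. □

### 3.6. Dual Weak-Monotonic Learning

One entry remains. Lange and Zeugmann [15] proved $CLIM_n\subseteq CWMON^d_{2n}$, and we have to remove the factor $2$. We enlarge a guess as soon as it is seen that it could be abandoned on its own elements. This is a variant of the *poisoning* technique (cf. Case and Kötzing [4], Kötzing and Palenta [13]). Here its purpose is to make an inclusion decidable.

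THEOREM 3.6. *$CLIM_n=CWMON^d_{n,0}$ for all $n\in\mathbb N$.*

PROOF. Let $M$ learn $\mathcal L$ with at most $n$ mind changes. By delaying its outputs, we may assume that $M$ responds to every finite sequence. Let $\tau_0,\tau_1,\dots$ list all finite sequences. If $M(\sigma)$ is defined, call an extension $\tau$ of $\sigma$ with $M(\tau)\ne M(\sigma)$ an *escape* from $\sigma$, and put
$$H_\sigma=M[\sigma]\cup\{s_i\mid\text{some }\tau_j\text{ with } j\le i\text{ is an escape from }\sigma\text{ and }\tau_j^+\subseteq M[\sigma]\}.$$
These languages are uniformly recursive, and they form our hypothesis space.

**IIM $\hat M$:** "When $M(t_x)$ is defined for the first time, set $\sigma=\rho=t_x$ and guess $H_\rho$. On every later input $t_x$, execute (A) and (B).

(A) If one of $\tau_0,\dots,\tau_x$ is an escape from $\sigma$ with range in $t_x^+$, replace $\sigma$ by the first such sequence.

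(B) If $\rho\ne\sigma$, and either $t_x^+\not\subseteq H_\rho$ or $H_\sigma\subseteq H_\rho$, set $\rho=\sigma$. Guess $H_\rho$."

To see that (B) is effective, assume $\rho\ne\sigma$ and $t_x^+\subseteq H_\rho$. The value of $\sigma$ that followed $\rho$ is an escape from $\rho$ with range in $H_\rho$. If no escape had its range in $M[\rho]$, then $H_\rho=M[\rho]$, a contradiction. So a search finds such an escape $\tau_j$. Then $H_\rho$ contains all $s_i$ with $i\ge j$, and $H_\sigma\subseteq H_\rho$ can be decided.

Let $t$ be a text for $L\in\mathcal L$. Since $\sigma^+\subseteq L$, the sequence $\sigma$ is replaced at most $n$ times. Hence $\hat M$ makes at most $n$ mind changes, and by (B) none of them is an exception. The final $\sigma$ has no escape with range in $L$. Therefore $M[\sigma]=L$, and so $H_\sigma=L$. If $\rho\ne\sigma$, then either $L\subseteq H_\rho$ or the data eventually leave $H_\rho$. In both cases $\rho$ is set to $\sigma$. □

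Thus every $CWMON^d$-curve is constant, and the constant curves were realized after Lemma 3.6. This completes the proof of Theorem 3.1.

## 4. Conclusions and Open Problems

Counting exceptions divides the eighteen settings into four groups. In thirteen of them the trade-off is essentially arbitrary. In particular, there is no law of diminishing returns: the first hundred exceptions may save nothing and the next one as much as we please. Class comprising dual weak monotonicity costs nothing. Exact and class preserving generalization obeys an additive law, and the corresponding specialization obeys a quadratic one. Moreover, by Theorem 3.5, the mind change complexity in these last settings lies between the maximum and the sum of the two one-sided exception counts.

For $v=0$, Theorem 3.1 answers three questions of [15]. The type $CLIM_1$ is contained in no $CWMON_n$. Exact and class preserving learning under the weak and the dual weak demand admit a speed-up from any number of mind changes to two. Finally, the factor $2$ in the class comprising dual weak case is unnecessary.

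Three problems remain open. First, the numbers $a$ and $b$ in Theorem 3.5 may be attained by different learners. Which sets of triples (mind changes, $SMON$-exceptions, $SMON^d$-exceptions) describe what single learners can achieve on a family? Second, we have treated each kind of hypothesis space separately, although the choice of the space itself affects efficiency (cf. Lange [14]). Theorem 3.2 is one law connecting different spaces, and we do not know all of them. Third, it would be interesting to know what becomes of the additive and the quadratic law when both budgets are counted by constructive ordinals.
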